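# Sharp Generalization Bounds for Individually Fair Gradient Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Individually fair gradient boosting minimizes a robust risk in which the adversary may move mass only to training inputs. For Lipschitz losses in dimension $d$, Vargo et al. (2021) showed that this restricted risk is uniformly within $O_P(n^{-1/(2d)}+n^{-1/2})$ of the population robust risk. We determine the error exactly. On convex domains with $d\ge3$ and transport budget $\epsilon$, it has order $(\log(e+n\epsilon^{d/2})/n)^{1/d}$, and we identify the leading constant. After a shift that does not affect training, the restricted risk is asymptotically minimax, constant included, among estimators that evaluate the loss only at training inputs. We also treat discontinuous losses, and find the exact order of the error for decision trees and tree ensembles.

## 1 Introduction

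A model is individually fair if it treats similar individuals alike. One way to test this is to let an adversary replace individuals by similar ones and to measure the increase in risk (Yurochkin et al., 2020). For decision trees, such an adversary has no gradient to follow. The BuDRO algorithm of Vargo et al. (2021) therefore confines it to the training inputs.

The main theorem of that paper compares the restricted risk $L$ with the population robust risk $L_r$. If the losses are bounded and $\omega$-Lipschitz, and balls of radius $r<1$ have mass at least $\delta r^d$, it states that

$$\sup_f|L(f)-L_r(f)|\lesssim_P n^{-1/(2d)}\Big(\omega+\frac{2\omega\operatorname{diam}(\mathcal X)}{\sqrt\epsilon}\Big)+n^{-1/2}.\tag{1}$$

This bound diverges as the budget $\epsilon$ shrinks, and it has no matching lower bound. Its Lipschitz hypothesis also excludes the trees for which the algorithm was designed. We address all three points.

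1. Under the same assumptions, we replace the first term of (1) by a multiple of $\omega\min\{\sqrt\epsilon,(\log n/n)^{1/d}\}$, plus a sampling term that is independent of $\epsilon$ and of the model class (Theorem 3.3).
2. On convex domains, we find the order of the error for every bounded sequence of budgets, its leading constant, and the minimax constant (Theorem 3.5). This is our main result.
3. We prove guarantees for discontinuous losses (Theorem 4.1). For trees whose cells have sides bounded below and constrain $k$ of the $d$ unprotected features, the error has order $n^{-2/(d+k)}+n^{-1/2}$ when $k<d$, and $(\log n/n)^{1/d}+n^{-1/2}$ when $k=d$ (Theorem 4.3).

All proofs are in Appendix A.

## 2 Measuring the cost of a restricted adversary

Let $\mathcal X$ be a Borel subset of a Euclidean space, with a Borel pseudometric $d_x$, the *fair metric*, in which it is totally bounded. Put $\mathcal Z=\mathcal X\times\{0,1\}$. The data $(x_i,y_i)_{i\le n}$ are i.i.d. from $P_*$, whose input marginal is $\mu$. Their empirical distribution is $P_n$, and $S=\{x_1,\dots,x_n\}$.

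We identify a model $f$ with its loss $g(x,y)=\ell(f(x),y)$, a Borel function from $\mathcal Z$ to $[0,B]$, and write $Pg=\int g\,dP$. The notation $U_n\asymp_P u_n$ means that both $U_n/u_n$ and $u_n/U_n$ are $O_P(1)$.

### 2.1 Three adversarial risks

An *attack* on $P$ is a random triple $(X,Y,X')$ with $(X,Y)\sim P$ and $X'\in\mathcal X$. Its *cost* is $\mathbb E\,d_x(X,X')^2$. For $\epsilon>0$, the worst-case risk over the label-preserving transport ball is

$$R_\epsilon(P,g)=\sup\{\mathbb E\,g(X',Y):\text{ attacks on $P$ of cost at most }\epsilon\}.$$

Following Vargo et al., set $L_r(g)=R_\epsilon(P_*,g)$ and $L_e(g)=R_\epsilon(P_n,g)$. The BuDRO objective $L(g)$ is defined like $L_e(g)$, with the additional constraint $X'\in S$.

### 2.2 Reducing the restriction error to a single loss

Let $H(x)=d_x(x,S)$. Let $\pi:\mathcal X\to S$ be a Borel nearest-point map that fixes every point of $S$. Define

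$$\Delta=R_\epsilon(P_n,H),\qquad \Delta_2=R_\epsilon(P_n,H^2).$$

Thus $\Delta$ is the largest average distance from the data that the adversary can afford. On every data set, this number determines the worst-case effect of the restriction up to a factor of 3.

**Proposition 2.1.** *If $g(\cdot,y)$ is $\omega$-Lipschitz for each $y$, then*

$$0\le L_e(g)-L(g)\le3\omega\Delta.\tag{2}$$

*If moreover $\mathcal X$ is convex and $d_x$ is Euclidean, then*

$$L_e(g)-L(g)\le\omega\big(\Delta+\Delta_2/\sqrt\epsilon\big).\tag{3}$$

*For $g=\omega H$, the difference $L_e(g)-L(g)$ equals $\omega\Delta$.*

The coefficient 1 of $\Delta$ in (3) is what leads to exact constants. We obtain it by pulling the adversary's target slightly back toward its origin before rounding it to $S$.

### 2.3 Related Work

**Generalization and auditing.** Lee and Raginsky (2018), Yurochkin et al. (2020) and Birrell and Shen (2026) control $L_e-L_r$ through the entropy of the loss class. Xue et al. (2020) and Maity et al. (2021) develop inference for audits of individual fairness. These results do not concern the restriction to $S$, which is the dominant error in our main theorem.

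**Discretized ambiguity sets.** Apart from (1), the closest results are stability bounds for Wasserstein balls restricted to a finite support (Chen et al., 2021; Liu et al., 2021; Lei and Mehrotra, 2024). This literature works with the covering radius $\sup H$. We borrow from it the idea of rounding to the support and then restoring feasibility by mixing with the nominal distribution.

For fixed $\epsilon$, a covering-radius argument gives $L_e-L=O_P((\log n/n)^{1/d})$, and so does a better choice of radius in the proof of (1). We claim no novelty for that exponent alone. To our knowledge, the characterization by $\Delta$, the exact dependence on the budget, the constants and the rates for trees are new.

**Random coverings and optimal recovery.** Janson (1987) and Penrose (2023) found the asymptotics of the largest hole in a random sample. The boundary factor $2-2/d$ below is Penrose's, and Lemma A.3 is a localized form of their estimates. The use of $H$ as a worst-case Lipschitz function is classical in optimal recovery; see Hinrichs et al. (2020). Our sampling estimates use the chaining argument of Dudley (1969), and the entropy of convex functions in the manner of Chizat et al. (2020).

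## 3 Theoretical results

Our first two assumptions are those of Vargo et al. The second implies that $\mathcal X$ is totally bounded.

**Assumption 3.1 (Lipschitz losses).** The losses belong to $\mathcal G_\omega$, the class of all $g:\mathcal Z\to[0,B]$ such that $g(\cdot,y)$ is $\omega$-Lipschitz in $d_x$ for each $y$.

**Assumption 3.2 (lower mass bound).** There are $\delta,d>0$ such that every open $d_x$-ball of radius $r<1$ has $\mu$-mass at least $\delta r^d$.

Let $\mathcal E_n=\sup_{g\in\mathcal G_\omega}|L(g)-L_r(g)|$. This is the left side of (1) for the largest admissible class. For $t\ge1$, define

$$h_n=2\Big(\frac{t+\log(2^dn)}{\delta n}\Big)^{1/d},\qquad s_n(K)=C_d\Big(K\tau_d(\delta n)+B\sqrt{\frac t{\delta n}}\Big).$$

Here $C_d$ depends only on $d$, and

$$\tau_d(m)=\begin{cases}m^{-1/2},&d<2,\\ m^{-1/2}\log(em),&d=2,\\ m^{-1/d},&d>2.\end{cases}$$

**Theorem 3.3.** *Suppose Assumptions 3.1 and 3.2 hold and $t+\log(2^dn)<\delta n$. With probability at least $1-2e^{-t}$, simultaneously for all $\epsilon>0$,*

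$$\mathcal E_n\le3\omega\Delta+s_n(2\omega)\le3\omega\min\{\sqrt\epsilon,h_n\}+s_n(2\omega).$$

This bound is of smaller order than (1) for every $d>1$, and of the same order for $d\le1$. It contains no factor $\operatorname{diam}(\mathcal X)/\sqrt\epsilon$. To find the error exactly, we specify the geometry.

**Assumption 3.4 (convex domain).** $\mathcal X\subset\mathbb R^d$ is compact and convex with nonempty interior, $d_x$ is Euclidean, and $\mu$ has a continuous, strictly positive density $p$ on $\mathcal X$.

For a fair metric of the form $|Q(x-x')|$, Lipschitz losses depend on $x$ only through $Qx$, and the assumption should be read for the transformed inputs.

Let $\kappa_d$ be the volume of the unit ball, and put

$$\gamma(x)=\begin{cases}p(x)^{-1/d},&x\in\operatorname{int}\mathcal X,\\ (2-2/d)^{1/d}\,p(x)^{-1/d},&x\in\partial\mathcal X.\end{cases}$$

An *auditor* is any rule $\hat L$ that depends on $g$ only through its values on $S\times\{0,1\}$. It may use the data and may even know $P_*$. The minimax error on the given sample is

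$$\mathcal E_n^*=\inf_{\hat L}\sup_{g\in\mathcal G_\omega}|\hat L(g)-L_r(g)|.$$

**Theorem 3.5.** *Suppose Assumptions 3.1 and 3.4 hold with $d\ge3$, and let $\epsilon=\epsilon_n>0$ be a bounded sequence.*

*(i) The errors satisfy*

$$\mathcal E_n\asymp_P\Big(\frac{\log(e+n\epsilon_n^{d/2})}n\Big)^{1/d},\qquad \mathcal E_n^*\asymp_P\Big(\frac{\log(e+n\epsilon_n^{d/2})}n\Big)^{1/d}.$$

*(ii) Suppose that $\epsilon_n\to\epsilon_\infty$ and $n\epsilon_n^{d/2}\to\infty$. If $\epsilon_\infty>0$, suppose also that $\partial\mathcal X$ is $C^1$. Define*

$$a_n=\Big(\frac{\log(n\epsilon_n^{d/2})}{\kappa_dn}\Big)^{1/d},\qquad \Gamma=\begin{cases}\int_{\mathcal X}p^{1-1/d}\,dx,&\epsilon_\infty=0,\\ R_{\epsilon_\infty}(P_*,\gamma),&\epsilon_\infty>0.\end{cases}$$

*Then $\Delta/a_n\to\Gamma$ and $\mathcal E_n/a_n\to\omega\Gamma$ in probability.*

*(iii) Under the conditions of (ii), $\mathcal E_n^*/a_n\to\omega\Gamma/2$ in probability. The auditor $\hat L=L+\omega\Delta/2$ attains this limit.*

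*Parts (ii) and (iii) also hold for $d=2$ when $\epsilon_\infty>0$.*

The quantity $n\epsilon^{d/2}$ is, up to a constant, the number of holes in the sample within reach of a typical individual. The largest of these holes has radius about $a_n\gamma(x)$. A smaller budget therefore reduces the error. The covering radius, which has order $(\log n/n)^{1/d}$, overstates even the order of the error when $\log(e+n\epsilon_n^{d/2})=o(\log n)$.

The shift in (iii) does not depend on the model. BuDRO thus has the same minimizers as an asymptotically minimax estimate of the robust risk.

These results also apply to the certificate of Vargo et al., which estimates the gap $L_r(g)-P_*g$ by $L(g)-P_ng$. By Lemma A.2, Theorem 3.3 holds for the gap with $s_n$ doubled. For $d\ge3$, the limit $\omega\Gamma$ in (ii) is unchanged.

## 4 Guarantees for non-smooth models

We now drop Assumption 3.1. Some substitute is necessary. On the Euclidean unit cube, let $g$ be $B$ times the indicator of a thin axis-parallel slab that misses $S$. Then $L(g)=0$, while $L_r(g)\ge B\min\{1,\epsilon\}$.

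One remedy is to control

$$\operatorname{rad}(g)=\sup_{u,y}\min\{d_x(u,v):v\in S,\ g(v,y)\ge g(u,y)\},$$

where $\min\emptyset=\infty$. Another is to deploy the model $f\circ\pi$, whose loss is $\tilde g(x,y)=g(\pi(x),y)$.

**Theorem 4.1.** *Suppose Assumption 3.2 holds. Fix $\epsilon>0$, and take $t$ as in Theorem 3.3. With probability at least $1-2e^{-t}$, every Borel $g:\mathcal Z\to[0,B]$ satisfies*

$$|L(g)-L_r(g)|\le\frac{2B\operatorname{rad}(g)}{\sqrt\epsilon}+s_n\Big(\frac{2B}{\sqrt\epsilon}\Big),\qquad |L(g)-L_r(\tilde g)|\le\frac{2Bh_n}{\sqrt\epsilon}+s_n\Big(\frac{2B}{\sqrt\epsilon}\Big).$$

*On the same event, if $g$ minimizes $L$ over any class $\mathcal G$ of such losses, then*

$$L_r(\tilde g)\le\inf_{\mathcal G}L_r+2Bh_n/\sqrt\epsilon+2s_n(2B/\sqrt\epsilon).$$

For trees deployed without modification, we can find the exact rate.

**Assumption 4.2 (protected coordinates).** $\mathcal X=[0,1]^{d+d'}$, where the last $d'\ge0$ coordinates are protected, and $d_x$ is the Euclidean distance in the first $d$ coordinates. The density of $\mu$ lies between two positive constants, and both labels have positive probability.

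Fix $0<b\le1/4$ and $1\le k\le d$. Call an axis-parallel box *admissible* if all its sides have length at least $b$, and at most $k$ of its first $d$ sides differ from $[0,1]$. Let $\mathcal T_k$ consist of the losses $g:\mathcal Z\to[0,B]$ that are constant in $x$ on each cell of some partition of $\mathcal X$ into admissible boxes.

This class covers trees of depth $k$ whose leaves have sides at least $b$. It also covers ensembles of any size and depth that use at most $k$ unprotected features, provided the distinct thresholds in each coordinate, together with 0 and 1, are $b$-separated. Splits on protected features are allowed. Assumption 3.1, in contrast, forces the loss to ignore those features.

**Theorem 4.3.** *Suppose Assumption 4.2 holds, and let*

$$r_{n,k}=\begin{cases}n^{-2/(d+k)},&k<d,\\ (\log n/n)^{1/d},&k=d.\end{cases}$$

*There is $\epsilon_0>0$, depending only on $\mu$, such that for every fixed $\epsilon\in(0,\epsilon_0)$,*

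$$\sup_{g\in\mathcal T_k}|L(g)-L_r(g)|\asymp_P r_{n,k}+n^{-1/2}.$$

*The upper bound holds for every fixed $\epsilon>0$.*

For shallow trees in high dimension, the exponent is nearly four times that of (1). The reason is that missing a target by $h$ along a face of a cell costs the adversary only $h^2$.

## 5 Summary and discussion

For Lipschitz losses, the price of restricting the adversary to the sample is the robust risk of the distance to the sample. This gives the exact rate and constant on convex domains. It also shows that, asymptotically, no other use of the same loss values improves on a shifted BuDRO objective. For trees, the rate depends on how many features a cell constrains.

Our lower bounds are worst-case statements over the stated classes. A particular model or loss may do better, as may an auditor that inspects the trees directly. We have not determined the leading constant for trees, or for Lipschitz losses when $n\epsilon_n^{d/2}$ stays bounded.

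## A Proofs of Theoretical Results

Write $\rho=\sqrt\epsilon$. Constants $c,C>0$ do not depend on $n$ and may change between lines. A set is *vacant* if it contains no point of $S$. "With high probability" means with probability tending to one.

### A.1 Duality and sampling error

Define

$$g^\lambda(x,y)=\sup_{u\in\mathcal X}\{g(u,y)-\lambda d_x(x,u)^2\},$$

and define $g_S^\lambda$ in the same way with $u\in S$. The following duality is standard (Blanchet and Murthy, 2019). We include a proof because our losses need not be semicontinuous.

**Lemma A.1.** *For $\epsilon>0$,*

$$R_\epsilon(P,g)=\min_{\lambda\ge0}\{\lambda\epsilon+Pg^\lambda\},\qquad L(g)=\min_{\lambda\ge0}\{\lambda\epsilon+P_ng_S^\lambda\}.$$

*In either problem, every minimizer satisfies $\lambda\le B/\epsilon$. If $g\in\mathcal G_\omega$, it also satisfies $\lambda\le\omega/\rho$.*

*Proof.* The inequality $g(X',Y)\le g^\lambda(X,Y)+\lambda d_x(X,X')^2$ gives "$\le$".

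By mixing attacks, $t\mapsto R_t(P,g)$ is concave. It is also nondecreasing, so it has a supergradient $\lambda\ge0$ at $\epsilon$. Every attack, of any cost $t$, then satisfies

$$\mathbb Eg(X',Y)-\lambda t\le R_\epsilon(P,g)-\lambda\epsilon.$$

The supremum of the left side over attacks is $Pg^\lambda$. To see this, partition $\mathcal X$ into finitely many Borel sets of small diameter. For each label, send each set to a near-maximizer for one of its points. This proves "$\ge$". The same argument applies with targets in $S$.

Finally, $g^\lambda\ge g$, so a minimizer satisfies $\lambda\epsilon\le R_\epsilon(P,g)-Pg$. The right side is at most $B$, and at most $\omega\rho$ for $g\in\mathcal G_\omega$ by Cauchy–Schwarz. For $L$, use that $g_S^\lambda\ge g$ on $S\times\{0,1\}$. ∎

It follows that

$$|L_e(g)-L_r(g)|\le\sup_{0\le\lambda\le B/\epsilon}|(P_n-P_*)g^\lambda|.\tag{4}$$

Put $\xi_n(K)=\sup_{\phi\in\mathcal G_K}|(P_n-P_*)\phi|$.

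**Lemma A.2.**

*(a) Every loss satisfies $|L_e(g)-L_r(g)|\le\xi_n(2B/\rho)$. For $g\in\mathcal G_\omega$, also $|L_e(g)-L_r(g)|\le\xi_n(2\omega)$.*

*(b) Under Assumption 3.2, if $\delta n\ge1$, then $\xi_n(K)\le s_n(K)$ with probability at least $1-e^{-t}$.*

*(c) Suppose $d_x$ is the Euclidean distance in $d$ coordinates, which range within a fixed cube. Consider the functions $\phi$ that, for each label, are convex functions of those coordinates on the cube, with a fixed bound on their supremum norm and Lipschitz constant. Then $\sup_\phi|(P_n-P_*)\phi|=O_P(\tau_{d/2}(n))$. If $\epsilon$ is bounded away from zero, then also $\sup_g|L_e(g)-L_r(g)|=O_P(\tau_{d/2}(n))$, where $g$ ranges over all losses.*

*Proof.* (a) We have $0\le g^\lambda\le B$, so $g^\lambda(\cdot,y)$ is the supremum of the functions $(g(u,y)-\lambda d_x(\cdot,u)^2)_+$. Each is $2\sqrt{B\lambda}$-Lipschitz, and (4) gives the first claim.

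Now let $g\in\mathcal G_\omega$, and suppress the label. Given $x,v,u$, put $r=d_x(x,v)$, $D=d_x(x,u)$ and $\theta=D^2/(D+r)^2$, with $\theta=1$ if $r=0$. Since $(1-\theta)(D+r)\le2r$,

$$g^\lambda(v)\ge\theta\big[g(u)-\lambda(D+r)^2\big]+(1-\theta)g(v)\ge g(u)-\lambda D^2-2\omega r.$$

Taking the supremum over $u$ shows that $g^\lambda$ is $2\omega$-Lipschitz. Apply (4) again.

(b) For $r\le1$, an $r$-separated set has at most $2^d/(\delta r^d)$ points, because the open balls of radius $r/2$ around them are disjoint. Let $N_j$ be a maximal $2^{-j}$-separated set for $0\le j\le J$. Let $q_J(x)$ be a nearest point to $x$ in $N_J$, and let $q_{j-1}(x)$ be a nearest point to $q_j(x)$ in $N_{j-1}$. Break ties by a fixed order.

For $\phi\in\mathcal G_K$, the increment $\phi(q_j(x),y)-\phi(q_{j-1}(x),y)$ has absolute value at most $K2^{1-j}$. It is constant on the cells of a fixed partition with at most $2|N_j|$ cells. Any fixed partition into $N$ cells $A$ satisfies $\mathbb E\sum_A|P_n(A)-P_*(A)|\le\sqrt{N/n}$. Telescoping gives

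$$\mathbb E\xi_n(K)\le B\sqrt{\frac{2|N_0|}n}+\sum_{j=1}^JK2^{1-j}\sqrt{\frac{2|N_j|}n}+2K2^{-J}.$$

With $J=\lceil d^{-1}\log_2(\delta n)\rceil$, this is at most $C_d(K\tau_d(\delta n)+B/\sqrt{\delta n})$. By McDiarmid's inequality, $\xi_n(K)$ exceeds its mean by more than $B\sqrt{t/(2n)}$ with probability at most $e^{-t}$. The claim follows because $\delta\le1$.

(c) Bronshtein's (1976) theorem states that such a class of convex functions has sup-norm metric entropy at most $C\eta^{-d/2}$ at scale $\eta$. Two labels double the entropy. Dudley's entropy bound then gives

$$\mathbb E\sup_\phi|(P_n-P_*)\phi|\le C\inf_{0<\alpha<1}\Big(\alpha+n^{-1/2}\int_\alpha^C\eta^{-d/4}\,d\eta\Big)\le C\tau_{d/2}(n).$$

In the $d$ relevant coordinates, $g^\lambda+\lambda|x|^2$ is a supremum of affine functions whose coefficients are bounded when $\lambda\le B/\epsilon$. So $g^\lambda$ is a difference of two functions in such a class, and (4) applies. ∎

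### A.2 Proofs of the restriction bounds

*Proof of Proposition 2.1.* Clearly $L\le L_e$, $L(\omega H)=0$ and $L_e(\omega H)=\omega\Delta$.

For (2), take an attack on $P_n$ of cost at most $\epsilon$. Put $D=d_x(X,X')$, $h=H(X')$ and $\theta=D^2/(D+h)^2$, with $\theta=1$ if $h=0$. Replace $X'$ by $\pi(X')$ with conditional probability $\theta$, and by $X$ otherwise. The new target lies in $S$, and its conditional cost is at most $\theta(D+h)^2=D^2$. The conditional expected loss falls by at most

$$\theta\omega h+(1-\theta)\omega D\le3\omega h.$$

Since $\mathbb EH(X')\le\Delta$, this proves (2).

For (3), rescale so that $\omega=1$. Let $\lambda\le1/\rho$ be optimal for $L(g)$. Given $x,u\in\mathcal X$, consider the points

$$w_t=\frac{u+2\lambda tx}{1+2\lambda t},\qquad t\ge0,$$

which lie on the segment from $u$ to $x$. The continuous function $H(w_t)-t$ is nonnegative at 0 and negative for large $t$. Let $t$ be its smallest zero. This zero is lower semicontinuous in $(x,u)$, hence measurable. Put $w=w(x,u)=w_t$ and $v=\pi(w)$, so that $|v-w|=H(w)=t$.

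If $t>0$, the arithmetic–geometric mean inequality and completing the square give

$$\begin{aligned}|v-u|+\lambda|v-x|^2&\le\frac t2+\frac{|v-u|^2}{2t}+\lambda|v-x|^2\\&=\frac t2+\Big(\frac1{2t}+\lambda\Big)|v-w|^2+\frac{\lambda|u-x|^2}{1+2\lambda t}\\&\le t+\lambda t^2+\lambda|u-x|^2.\end{aligned}$$

The resulting inequality also holds if $t=0$, since then $v=u$. Using $g(u,y)\le g(v,y)+|v-u|$, we get

$$g(u,y)\le g_S^\lambda(x,y)+\lambda|u-x|^2+H(w)+\lambda H(w)^2.$$

Apply this to an attack $(X,Y,X')$ on $P_n$ of cost at most $\epsilon$. Since $|w-x|\le|u-x|$, the attack $(X,Y,w(X,X'))$ also has cost at most $\epsilon$. Therefore

$$\mathbb Eg(X',Y)\le P_ng_S^\lambda+\lambda\epsilon+\Delta+\lambda\Delta_2\le L(g)+\Delta+\Delta_2/\rho.\qquad∎$$

*Proof of Theorem 3.3.* The first inequality follows from (2) and Lemma A.2(a,b), on an event that does not depend on $\epsilon$.

For attacks on $P_n$, we have $H(X')\le d_x(X,X')$. Hence $\Delta\le\min\{\rho,\sup H\}$. Put $r=h_n/2<1$ and take a maximal $r$-separated set. If $\sup H>2r$, the ball of radius $r$ around one of its points is vacant. Thus

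$$\mathbb P(\sup H>h_n)\le\frac{2^d}{\delta r^d}\,e^{-n\delta r^d}\le e^{-t}.\tag{5}$$

A union bound completes the proof. ∎

### A.3 Proof of the exact asymptotics

Suppose Assumption 3.4 holds with $d\ge2$. A ball of radius $r\le\operatorname{diam}(\mathcal X)$ centered in $\mathcal X$ contains a copy of $\mathcal X$ shrunk about that center by the factor $r/\operatorname{diam}(\mathcal X)$. Its mass is therefore at least $cr^d$, and Assumption 3.2 holds.

Until the last step below, assume that $\epsilon_n\to\epsilon_\infty$ and $\Lambda=\log(n\rho^d)\to\infty$. Write $a=a_n$. Then

$$n\kappa_da^d=\Lambda,\qquad(\rho/a)^d=\kappa_de^\Lambda/\Lambda=e^{(1+o(1))\Lambda}.$$

In particular, $a/\rho\to0$. Define

$$M(x,r)=\max\{H(u):u\in\mathcal X,\ |u-x|\le r\}.$$

We use two facts about deterministic families of sets.

- **(F1)** If there are at most $e^{(\nu+o(1))\Lambda}$ sets, each of mass at least $\alpha\Lambda/n$ with $\alpha>\nu$, then with high probability none is vacant.
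- **(F2)** If there are at least $e^{(\nu+o(1))\Lambda}$ disjoint sets, each of mass at most $\alpha\Lambda/n$ with $\alpha<\nu$, then with high probability one is vacant.

The first is a union bound. For the second, vacancies of disjoint sets are negatively correlated, because $1-m-m'\le(1-m)(1-m')$. The number $V$ of vacant sets thus has $\operatorname{Var}V\le\mathbb EV$. Also $\mathbb EV\ge e^{(\nu-\alpha+o(1))\Lambda}\to\infty$, so Chebyshev's inequality applies.

**Lemma A.3.**

*(a) Uniformly in $x$ and $r$, $(\mathbb EM(x,r)^4)^{1/4}\le C(\log(e+nr^d)/n)^{1/d}$.*

*(b) If $\epsilon_\infty=0$, $x$ is interior and $K\ge1$ is fixed, then $M(x,K\rho)/a\to\gamma(x)$ in probability.*

*(c) If $\epsilon_\infty>0$, then $M(x,r)/a\ge\gamma(x)-o_P(1)$ for every fixed $x\in\mathcal X$ and $r>0$.*

*(d) If $\epsilon_\infty>0$, $\partial\mathcal X$ is $C^1$, and $G>\gamma$ is continuous, then with high probability $H\le aG$ on all of $\mathcal X$.*

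*Proof.* (a) The set in the definition of $M(x,r)$ has an $s/2$-net with at most $(1+4r/s)^d$ points. If $M(x,r)>s$, then $s<\operatorname{diam}(\mathcal X)$ and the ball of radius $s/2$ around some net point is vacant. Taking $s=(t/n)^{1/d}$ gives

$$\mathbb P(nM(x,r)^d>t)\le C(1+nr^d)e^{-ct},\qquad t\ge1.$$

Integrating this tail bound proves (a).

(b) For fixed $\beta>0$, a ball of radius $\beta a$ centered within $K\rho$ of $x$ has mass $(p(x)\beta^d+o(1))\Lambda/n$, uniformly in its center. There are $e^{(1+o(1))\Lambda}$ disjoint balls of this kind. If $\beta<\gamma(x)$, (F2) gives $M(x,K\rho)\ge\beta a$ with high probability.

If $\beta>\gamma(x)$, center the balls on an $\eta a$-net with $e^{(1+o(1))\Lambda}$ points, where $\eta>0$ is arbitrary. Then (F1) gives $M(x,K\rho)\le(\beta+\eta)a$ with high probability.

(c) Now $a^{-d}=e^{(1+o(1))\Lambda}$. By decreasing $r$, we may assume that $p$ is as close to $p(x)$ as we wish within distance $2r$ of $x$. For interior $x$, argue as in (b).

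For $x\in\partial\mathcal X$, the boundary is locally a graph over a hyperplane. So there are at least $ca^{-(d-1)}$ disjoint balls of radius $\beta a$ centered on the boundary within $r$ of $x$. By convexity, each has at most half its volume in $\mathcal X$. Fact (F2) applies with $\nu=1-1/d$ whenever $p(x)\beta^d/2<1-1/d$, that is, whenever $\beta<\gamma(x)$.

(d) By compactness, it suffices to treat a small neighborhood of each $x$. Choose $\beta>\gamma(x)$ and $\eta>0$ with $\beta+\eta<G(x)$. Place balls of radius $\beta a$ on a maximal $\eta a$-separated subset of the neighborhood.

There are $O(a^{-d})$ balls. Those contained in $\mathcal X$ satisfy (F1) with $\nu=1$, since $p(x)\beta^d>1$. If $x$ is interior, this accounts for all of them.

If $x\in\partial\mathcal X$, the remaining balls number $O(a^{-(d-1)})$. Since the boundary is compact and $C^1$, each has at least a fraction $1/2-o(1)$ of its volume in $\mathcal X$, uniformly. They satisfy (F1) with $\nu=1-1/d$, since $p(x)\beta^d/2>1-1/d$.

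In both cases, $H\le(\beta+\eta)a\le aG$ on the neighborhood with high probability. ∎

Deleting $x_i$ from $S$ can only increase $M(x_i,r)$, and the remaining $n-1$ points are independent of $x_i$. The upper bounds in (a) and (b) therefore also hold at $x=x_i$, conditionally on $x_i$.

*Proof of Theorem 3.5.* Let $\Delta_*=R_\epsilon(P_*,H)$.

**Step 1: $\Delta_2=O_P(a^2)$.** Take an attack on $P_n$ of cost at most $\rho^2$, and put $D=|X-X'|$. Then

$$H(X')^2\le M(X,\rho)^2+\sum_{j\ge1}M(X,2^j\rho)^2\,\mathbf 1\{D>2^{j-1}\rho\}.$$

The $j$th event has probability at most $4^{1-j}$ under the attack. By Cauchy–Schwarz,

$$\Delta_2\le\sum_{j\ge0}2^{1-j}\big(P_nM(\cdot,2^j\rho)^4\big)^{1/2}.$$

By Lemma A.3(a), the expectation of the right side is at most $C\sum_j2^{-j}((\Lambda+j)/n)^{2/d}\le Ca^2$. In particular, $\Delta\le\sqrt{\Delta_2}=O_P(a)$ and $\Delta_2/\rho=o_P(a)$.

**Step 2: $\Delta/a\le\Gamma+o_P(1)$ under the conditions of (ii).** Suppose first that $\epsilon_\infty=0$. Splitting according to whether $D\le K\rho$ gives

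$$\Delta\le P_nM(\cdot,K\rho)+\sqrt{\Delta_2}/K.$$

Lemma A.3(b), with the uniform integrability supplied by (a), gives $\mathbb E\,P_n(M(\cdot,K\rho)/a-\gamma)_+\to0$. Also $P_n\gamma\to\Gamma$ by the law of large numbers. Let $K\to\infty$ and use Step 1.

Suppose next that $\epsilon_\infty>0$. The function $\gamma$ is bounded and upper semicontinuous. Hence the continuous functions

$$G_m(x)=1/m+\max_u\{\gamma(u)-m|u-x|\}$$

exceed $\gamma$ and decrease to it. Let $\lambda$ be optimal for $R_{\epsilon_\infty}(P_*,\gamma)$. By Lemmas A.3(d) and A.1, with high probability

$$\Delta/a\le\lambda\epsilon_n+P_nG_m^\lambda.$$

The right side converges in probability to $\lambda\epsilon_\infty+P_*G_m^\lambda$. For a decreasing sequence of continuous functions on a compact set, the maxima converge to the maximum of the limit. So $G_m^\lambda\downarrow\gamma^\lambda$ pointwise, and $\lambda\epsilon_\infty+P_*G_m^\lambda\downarrow\Gamma$ as $m\to\infty$.

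**Step 3: $\Delta_*/a\ge\Gamma-o_P(1)$, with no smoothness assumption on $\partial\mathcal X$.** If $\epsilon_\infty=0$, move every $x$ to a maximizer of $H$ within distance $\rho$. This gives $\Delta_*\ge\int M(x,\rho)\,d\mu(x)$. By Lemma A.3(b) and bounded convergence,

$$\mathbb E\int(\gamma-M(\cdot,\rho)/a)_+\,d\mu\to0.$$

If $\epsilon_\infty>0$, fix an attack on $P_*$ of cost strictly less than $\epsilon_\infty$, and let $\mu'$ be the law of its target. By Minkowski's inequality, there is $r>0$ such that, for large $n$, every target can be moved a further distance $r$ within the budget. Thus $\Delta_*\ge\int M(u,r)\,d\mu'(u)$. Lemma A.3(c) and bounded convergence give $\Delta_*/a\ge\int\gamma\,d\mu'-o_P(1)$. These integrals come arbitrarily close to $\Gamma$, because the concave function $t\mapsto R_t(P_*,\gamma)$ is continuous at $\epsilon_\infty$.

**Step 4: proof of (ii) and (iii).** Put $\zeta_n=\sup_{\mathcal G_\omega}|L_e-L_r|$. For $d\ge3$, Lemma A.2(a,b) gives $\zeta_n=O_P(n^{-1/d})$. For $d=2$ and $\epsilon_\infty>0$, Lemma A.2(c) gives the same bound. Hence $\zeta_n=o_P(a)$. By (3) and Step 1, uniformly on $\mathcal G_\omega$,

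$$-o_P(a)\le L_r(g)-L(g)\le\omega\Delta+o_P(a).\tag{6}$$

With high probability $\omega\sup H\le B$, so that $\omega H\in\mathcal G_\omega$. The losses $0$ and $\omega H$ both vanish on $S\times\{0,1\}$, and their population robust risks are $0$ and $\omega\Delta_*$. Therefore

$$\mathcal E_n\ge\omega\Delta_*,\qquad\mathcal E_n^*\ge\omega\Delta_*/2,\qquad\omega|\Delta-\Delta_*|\le\zeta_n.\tag{7}$$

By Steps 2 and 3, both $\Delta/a$ and $\Delta_*/a$ converge to $\Gamma$. Now (6) and (7) give (ii). By (6), the auditor $L+\omega\Delta/2$ has uniform error at most $\omega\Delta/2+o_P(a)$. Together with (7), this gives (iii).

**Step 5: proof of (i).** The inequalities (7) and $\mathcal E_n^*\le\mathcal E_n\le3\omega\Delta+\zeta_n$ hold for any budgets. By passing to subsequences, we may assume that $\epsilon_n$ converges, and that $n\rho^d$ either tends to infinity or stays bounded.

In the first case, Steps 1 and 3 give the claim, since $\Gamma>0$.

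In the second case, $\Delta\le\rho=O(n^{-1/d})$. For small $c$, the $n$ balls of radius $cn^{-1/d}$ around the sample have total mass at most $1/2$. Hence $\Delta_*\ge\int H\,d\mu\ge cn^{-1/d}/2$, which gives the lower bound. ∎

### A.4 Proofs for non-smooth models

Consider an attack on $P_n$ with targets in $S$ and cost at most $\epsilon'$, where $\epsilon'\ge\epsilon$. Carrying it out with probability $\epsilon/\epsilon'$, and otherwise not moving, is feasible for $L$. So its expected loss is at most

$$L(g)+B(1-\epsilon/\epsilon').\tag{8}$$

*Proof of Theorem 4.1.* We may assume that $r=\operatorname{rad}(g)$ is finite. In an attack on $P_n$ of cost at most $\rho^2$, move each target by at most $r$ to a point of $S$ with no smaller loss. By Minkowski's inequality, the new cost is at most $(\rho+r)^2$. Then (8) gives $0\le L_e(g)-L(g)\le2Br/\rho$. Lemma A.2(a,b) proves the first bound.

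The second bound follows from (5), because $L(\tilde g)=L(g)$ and $\operatorname{rad}(\tilde g)\le\sup H$. For the last claim, combine it with

$$L(g)\le L(g')\le L_e(g')\le L_r(g')+s_n(2B/\rho),\qquad g'\in\mathcal G.\qquad∎$$

*Proof of Theorem 4.3.* Write $x^j$ for the coordinates of $x$. For an admissible box $A$, define

$$\sigma(x,A)=d_x(x,A\cap S)^2-d_x(x,A)^2.$$

From the definitions, $\tau_{d/2}(n)=O(r_{n,k}+n^{-1/2})$. Moreover, $\tau_{d/2}(n)=o(r_{n,k})$ unless $r_{n,k}=O(n^{-1/2})$.

**Upper bound.** Let $g\in\mathcal T_k$. Its partition has at most $b^{-(d+d')}$ boxes. In an attack on $P_n$, replace $X'$ by the sample point in the same box that is closest to $X$. The loss is unchanged, and the cost rises by at most $\sum_AP_n\sigma(\cdot,A)$. By (8),

$$L_e(g)-L(g)\le\frac B{\epsilon\,b^{d+d'}}\sup_AP_n\sigma(\cdot,A).$$

For nonempty $F\subset\mathcal X$, the function $\sum_{j\le d}(x^j)^2-d_x(x,F)^2$ is convex, bounded and Lipschitz, uniformly in $F$. When $A$ is not vacant, $\sigma(\cdot,A)$ is a difference of two such functions. By Lemma A.2(c), it therefore suffices to show that, with high probability,

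$$\sup_A\int\sigma(x,A)\,dx\le Cr_{n,k}.\tag{9}$$

There are finitely many choices of constrained coordinates. So we may restrict attention to boxes whose sides $k+1,\dots,d$ equal $[0,1]$. Call these coordinates *free*.

For an integer $m$ with $m^2\ge4/b$, form a grid with $m^2$ equal intervals in each of the first $k$ coordinates, $m$ in each free coordinate, and $\lceil2/b\rceil$ in each protected coordinate. Each open grid cell has mass at least $cm^{-(d+k)}$. A *fiber* is a family of $m^{d-k}$ cells that differ only in the free coordinates.

Given $x$ and $A$, choose a *target cell* inside $A$ as follows.

- For $j\le k$, take a grid interval inside the $j$th side of $A$, all of whose points are within $2/m^2$ of the projection of $x^j$ onto the closure of that side.
- In a free coordinate, take an interval whose closure contains $x^j$.
- In a protected coordinate, take any interval inside the side of $A$.

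The fiber of the target cell does not depend on the free coordinates of $x$. If the cell is not vacant, comparing squared distances coordinate by coordinate gives $\sigma(x,A)\le4d/m^2$.

Use the grids with $m_i=\lceil2^{-i}n^{1/(d+k)}\rceil$ for $0\le i\le I$, where $I$ is the least integer with $2^{I(d+k)}\ge C_1\log n$. A cell at level $i$ is vacant with probability at most $\exp(-c2^{i(d+k)})$. For large $C_1$, with high probability no cell at level $I$ is vacant. Then $\sigma\le C(\log n/n)^{2/(d+k)}$ for all $x$ and $A$. This proves (9) when $k=d$.

Now let $k<d$. Vacancy indicators of disjoint cells are negatively associated, so Hoeffding's inequality applies to them (Dubhashi and Ranjan, 1998). The fraction of vacant cells in a given fiber at level $i$ therefore exceeds

$$\exp(-c2^{i(d+k)})+m_I^{-1/4}$$

with probability at most $\exp(-2\sqrt{m_I})$. There are polynomially many fibers, and $m_I\ge n^c$ for large $n$. So with high probability no fiber at any level exceeds this bound.

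For each $x$, use the first level at which its target cell is not vacant. Integrating over the free coordinates first, we obtain, for all $A$ at once,

$$\int\sigma(x,A)\,dx\le4d\,n^{-2/(d+k)}\Big(1+\sum_{i<I}4^{i+1}\big(e^{-c2^{i(d+k)}}+m_I^{-1/4}\big)\Big).$$

The sum is bounded, because $4^I=O(\log n)$. This proves (9).

**Lower bound.** The loss $g(x,y)=By$ belongs to $\mathcal T_k$. For this loss, $|L-L_r|\asymp_Pn^{-1/2}$ by the central limit theorem. We may therefore assume that $\tau_{d/2}(n)=o(r_{n,k})$.

Set $\epsilon_0=\int(1/2-x^1)_+^2\,d\mu$, which lies in $(0,1/4]$, and let $\epsilon<\epsilon_0$. For $z\in[1/2,3/4]^k$, put

$$A=\{x:x^j\ge z^j\text{ for all }j\le k\},\qquad g=B\mathbf 1_A\in\mathcal T_k,\qquad g_0=B\mathbf 1_{A\cap S}.$$

Then $g^\lambda=(B-\lambda d_x(\cdot,A)^2)_+$, and the same formula holds for $g_0^\lambda$ with $A\cap S$ in place of $A$.

For $\lambda\le B/d$, the dual objective for $L_r(g)$ equals $B+\lambda(\epsilon-P_*d_x(\cdot,A)^2)$. This is strictly decreasing, because $P_*d_x(\cdot,A)^2\ge\epsilon_0$. An optimal $\lambda$ thus lies in $[B/d,B/\epsilon]$; fix one. Since $L(g)=L(g_0)\le L_e(g_0)$, Lemmas A.1 and A.2(c) give, uniformly in $z$,

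$$L_r(g)-L(g)\ge P_*(g^\lambda-g_0^\lambda)-o_P(r_{n,k}).\tag{10}$$

Put $\beta=\sqrt{\epsilon/(8k)}$ and

$$U=\{x\in\mathcal X:\beta\le z^j-x^j\le2\beta\text{ for all }j\le k\}.$$

Then $\mu(U)\ge c$, and $g^\lambda\ge B/2$ on $U$. Hence

$$g^\lambda-g_0^\lambda\ge B\min\{1/2,\ \sigma(\cdot,A)/d\}\,\mathbf 1_U.\tag{11}$$

For $x\in U$ and $v\in A$,

$$d_x(x,v)^2-d_x(x,A)^2\ge2\beta\sum_{j\le k}(v^j-z^j)+\sum_{k<j\le d}(v^j-x^j)^2.\tag{12}$$

If $k<d$, take $z^j=1/2$ for all $j$, and let $\eta>0$. For each $x\in U$, the points $v\in A$ at which the right side of (12) is at most $\eta r_{n,k}$ have mass at most $C\eta^{(d+k)/2}/n$. Thus

$$\mathbb P\big(\sigma(x,A)\le\eta r_{n,k}\big)\le C\eta^{(d+k)/2}.$$

By Fubini's theorem and Markov's inequality, with probability at least $1-2C\eta^{(d+k)/2}$ we have $\sigma(\cdot,A)>\eta r_{n,k}$ on at least half the mass of $U$. On that event, (10) and (11) give $L_r(g)-L(g)\ge(c\eta-o_P(1))r_{n,k}$. Since $\eta$ is arbitrary, this is the required lower bound.

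If $k=d$, choose $n^{1+o(1)}$ disjoint sets of the form $(z+[0,\eta r_{n,d}]^d)\times[0,1]^{d'}$ with $z\in[1/2,3/4]^d$. Each has mass at most $C\eta^d\log n/n$. For small fixed $\eta$, (F2) with $\Lambda=\log n$ shows that one of them is vacant with high probability. For the corresponding $z$, (12) gives $\sigma(\cdot,A)\ge2\beta\eta r_{n,d}$ throughout $U$. Now (10) and (11) complete the proof. ∎
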